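# Learning Noisy Log-Concave Distributions from Truncated Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample is *truncated* when only the points in a survival set are recorded. High-dimensional guarantees for arbitrary survival sets have relied on algebraic structure, typically an exponential family with polynomial sufficient statistics. We show that log-concavity and Gaussian measurement noise can replace this structure. Let $X$ be any log-concave vector in $\mathbb R^m$ with covariance at most $I$. Suppose that $Y=X+\sigma Z$ is recorded only when it lies in a set of mass at least $\alpha$, given by a membership oracle.

If the density of $Y$ is known up to translation, through oracles for its logarithm and the gradient of its logarithm, we estimate the translation to error $\epsilon$ in polynomial time from $O(m/\epsilon^2)$ samples, for fixed $\alpha$ and $\sigma$. The algorithm also covers noiseless log-concave shapes that satisfy smoothness and curvature conditions. If the law of $X$ is entirely unknown, we learn the untruncated law of $Y$ in total variation from a number of samples and queries that is quasi-polynomial in $m/(\alpha\epsilon)$, for fixed $\sigma$. This second estimator is not computationally efficient, and its sample bound cannot be made polynomial in all parameters.

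## 1 Introduction

Many data sets contain only the individuals whose measurements passed a selection rule, and the rejected individuals are not counted. Daskalakis, Gouleakis, Tzamos and Zampetakis [6] showed that a high-dimensional Gaussian can still be recovered efficiently, however complicated the rule. Lee, Wibisono and Zampetakis [16] extended this to log-concave exponential families with polynomial statistics. They proposed learning general log-concave distributions by Taylor approximation, and asked how far the theory extends beyond exponential families.

The exponential family plays two roles in that theory. It makes log-likelihood ratios polynomial, so the Carbery–Wright inequality [5] carries information from the survival set to the whole space. It also makes the truncated negative log-likelihood convex. Neither argument is available even for the translates of a single non-Gaussian density.

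This paper replaces both arguments.

### 1.1 Our Results

We write $p^S$ for $p$ conditioned on $S$. Our model has three ingredients.

**Assumption I:** The population $X$ is log-concave, and is scaled so that its covariance is at most $I$. No smoothness or parametric form is required. For instance, $X$ may be uniform on a convex body.

**Assumption II:** The measurement is $Y=X+\sigma Z$, with $Z$ an independent standard Gaussian and $\sigma\in(0,1]$ known. Selection acts on $Y$. We write $\mathcal P_\sigma$ for the class of densities of such $Y$.

**Assumption III:** The set $S$ has mass at least a known $\alpha$, and we have a membership oracle for it.

Without noise, an unknown shape is not identifiable: the uniform laws on $[0,1]$ and $[0,2]$ have the same truncation to $[0,1]$.

**Informal Theorem 1.1** (See Theorem 3.1 and Corollary 3.2). Under Assumptions I–III with $\alpha,\sigma$ fixed, suppose that we can evaluate the log-density of $Y-\mathbb EY$ and its gradient. Then $\mathbb EY$ can be estimated to Euclidean error $\epsilon$ from $O(m/\epsilon^2)$ truncated samples in time $\mathrm{poly}(m,1/\epsilon)$.

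**Informal Theorem 1.2** (See Theorem 4.1). Under Assumptions I–III alone, the law of $Y$ can be learned to total variation error $\epsilon$ from $\exp\big((\sigma^{-1}\log\frac{m}{\alpha\epsilon})^{O(1)}\big)$ truncated samples and membership queries, with no bound on computation.

These results have several consequences.

▷ For fixed $\alpha$ and $\sigma$, every known noisy log-concave shape can be located at the rate $m/\epsilon^2$. This rate is optimal even for an untruncated Gaussian.

▷ For smooth strongly log-concave shapes no noise is needed, and the cost is polynomial in $1/\alpha$ as well. The running time bound holds in the worst case.

▷ Extrapolation is dimension-free. Two members of $\mathcal P_\sigma$ that are nearly proportional on a set of constant mass are close in total variation, with a tolerance independent of $m$ (Theorem 4.2).

**Technical Contributions.** The first contribution is a substitute for the likelihood gradient. The likelihood ratio between two translates of a log-concave density increases in the direction of the shift, but truncation can distort global averages of this ratio. We therefore localize around each sample and cancel the distortion with the local truncated covariance. The resulting step points toward the true parameter on average.

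The second contribution is an extrapolation inequality without polynomials. Under a log-concave law, any set of non-negligible mass is reached by a short segment on which another such set has substantial length. Noisy densities are entire functions along this segment, so one-dimensional interpolation applies. We also use this inequality to construct a small cover of $\mathcal P_\sigma$.

### 1.2 Related Work

For exponential families, [11] obtains polynomial dependence on $1/\alpha$ and [15] treats unknown survival sets. The recent paper [23] recovers logarithmic derivatives from polynomial identities. The closest nonparametric result is the statistical Taylor theorem of [7], whose dependence on the dimension is not efficient. Truncated score matching [18] allows general densities but requires a Lipschitz domain.

Without truncation, Baliga [1] shows that the score at a fixed noise level can be learned from $m^{O(\log m)}$ samples, for smooth laws whose Gaussian posteriors all have bounded covariance. General log-concave laws need not satisfy this condition. Bizeul and Klartag [3] study the entropy of Lipschitz functions under a fixed log-concave measure, which is closely related to Lemma 4.3.

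Several of our tools have earlier sources.

- Combining localization with a one-dimensional bound for analytic functions is due to Nazarov, Sodin and Volberg [21].
- Monotonicity replaces convexity in GLMtron [10]. Log-concave errors are exploited in scalar truncated regression in [9].
- Our local distributions are those of the proximal sampler [17].
- Lemma 4.3 uses the flow of Kim and Milman [12], with an average contraction estimate in the spirit of [20].
- Our selection rule adapts that of Yatracos [22].

## 2 Preliminaries

**Notation.** We assume $m\ge2$, $\alpha\in(0,1]$ and $\epsilon\in(0,1/2]$. All sets are Borel. The letters $c,C$ denote positive universal constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm of a vector, the Frobenius norm of a tensor, and the length of a subset of a line.

**Log-Concave Distributions.** We use five known facts.

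**(F1)** If $p$ is log-concave with covariance at most $2I$ and $u$ is 1-Lipschitz, then $p(|u-\mathbb Eu|>t)\le Ce^{-ct}$. This follows from the KLS theorem ([4, Theorem 1.1], also proved by Song and Zhang), since a Poincaré inequality implies exponential concentration [2].

**(F2)** [13, Theorems 1.2 and 1.5] Let $p$ be a smooth positive log-concave density and let $p(A)=a\in(0,1)$. Then $p$ is a mixture of log-concave probability densities $p_I$ on line intervals $I$, with $p_I(A)=a$ for almost every $I$. A single 1-Lipschitz function $u$ is an arclength coordinate on almost every $I$.

**(F3)** [14, Theorem 61] If $Y$ is isotropic and log-concave and $s\ge C\log^2m$, then $\|\mathrm{Cov}(Y\mid Y+\sqrt sZ)\|_{\rm op}\le2$ except with probability $e^{-cs}$.

**(F4)** [2] A $\tau^{-2}$-strongly log-concave measure satisfies $\mathrm{Var}(g)\le\tau^2\mathbb E|\nabla g|^2$. If $g$ is $b$-Lipschitz, then $\mathbb Ee^{t(g-\mathbb Eg)}\le e^{t^2b^2\tau^2/2}$.

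**(F5)** [19] A log-concave density on $\mathbb R$ with standard deviation $s$ is at most $1/s$. Its mass farther than $ts$ from the mean is at most $e^{1-t}$.

**Noisy Densities.** Every $p\in\mathcal P_\sigma$ is smooth, positive and log-concave, with covariance at most $2I$. The next two lemmas are proved in Appendix A.

**Lemma 2.1** (Derivatives). If $e^{-f}\in\mathcal P_\sigma$, then $0\preceq\nabla^2f\preceq\sigma^{-2}I$. Moreover, $|\partial_u\nabla^jf|\le j!\,\sigma^{-j-1}$ for every unit vector $u$ and every $j\ge1$.

**Lemma 2.2** (Curvature on every large set). If $p=e^{-f}\in\mathcal P_\sigma$, $|u|=1$ and $a\in(0,1/2]$, then
$$p\big(u^\top\nabla^2f\,u<\lambda\big)<a\qquad\text{for }\lambda=\exp\Big(-C\sigma^{-2}\log^3\frac{2}{a\sigma}\Big).$$

## 3 Projected Stochastic Algorithm for a Known Shape

**Problem Setup.** Let $p=e^{-f}$ be a density and let $p_\theta(x)=p(x-\theta)$. We observe samples from $p^S_{\theta^*}$, where $p_{\theta^*}(S)\ge\alpha$. We have oracles for $S$, $f$ and $\nabla f$. Oracle calls, real arithmetic and Gaussian draws have unit cost. The following assumptions hold with known $L,M\ge1$ and $\lambda\in(0,1]$.

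**Assumption A1** (Log-Concavity). The function $f$ is convex, and $p$ has mean zero and covariance at most $2I$.

**Assumption A2** (Smoothness). $\nabla^2f\preceq LI$ and $|\nabla^2f(x)-\nabla^2f(y)|\le M|x-y|$ for all $x,y$.

**Assumption A3** (Curvature). $p(u^\top\nabla^2f\,u<\lambda)\le\alpha/10$ for every unit vector $u$.

Assumption A3 holds whenever $\nabla^2f\succeq\lambda I$. Some such condition is needed, since a shift cannot be detected from a tail on which $f$ is affine. Put $\Gamma=2LM/(\alpha\lambda)$.

**Main Result.**

**Theorem 3.1.** Under A1–A3, Algorithm 1 uses at most $\Gamma^Cm/\epsilon^2$ truncated samples and $\mathrm{poly}(m,\Gamma,1/\epsilon)$ time in the worst case. With probability at least 99%, its output satisfies $|\widehat\theta-\theta^*|\le\epsilon$.

Lemmas 2.1 and 2.2 verify A1–A3 for every centered member of $\mathcal P_\sigma$, with $L=\sigma^{-2}$ and $M=2\sigma^{-3}$. This gives the following.

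**Corollary 3.2.** For every centered $p\in\mathcal P_\sigma$, Theorem 3.1 holds with $\Gamma=\exp\big(C\sigma^{-2}\log^3\frac2{\alpha\sigma}\big)$.

Section 3.1 studies the response of a local truncated mean to a shift. Section 3.2 turns this response into a stochastic step, and Section 3.3 proves convergence.

### 3.1 Local Response of the Truncated Mean

Set $\beta=\alpha/40$, $R=128/\sqrt\alpha$ and $\tau=\Gamma^{-C_0}$, where $C_0$ is a large universal constant. The letter $W$ denotes a quantity bounded by $\Gamma^C$, with $C$ independent of $C_0$.

Fix $\theta$ such that $\Delta=\theta^*-\theta$ has norm at most $R$. Define
$$g(y)=\log\frac{p_{\theta^*}(y)}{p_\theta(y)},\qquad \pi_{\theta,z}(y)\propto p_\theta(y)e^{-|y-z|^2/2\tau^2}.$$
Convexity of $f$ gives
$$\Delta\cdot\nabla g(y)=\int_0^1\Delta^\top\nabla^2f(y-\theta^*+t\Delta)\,\Delta\,dt\ge0.\tag{1}$$

Let $s(z)=\pi_{\theta,z}(S)$. Let $c_z$ and $\Sigma_z$ be the mean and covariance of $\pi^S_{\theta,z}$. Starred versions of these quantities refer to $\theta^*$.

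**Lemma 3.3** (Local response). For every $z$, the measures $\pi_{\theta,z}$ and $\pi_{\theta^*,z}$ are within $\beta$ in total variation, and their means are within $C\tau$. If $s(z)\ge\beta$, then $\Sigma_z\succeq(\beta^2\tau^2/12)I$ and
$$\Big|\Sigma_z^{-1}(c_z^*-c_z)-\mathbb E_{\pi^S_{\theta^*,z}}\nabla g\Big|\le W\tau|\Delta|.$$

The proof is in Appendix B. The error depends neither on the dimension nor on the geometry of $S$.

### 3.2 A Step toward the True Parameter

Put $\gamma=\beta\lambda^2/(4MR)$.

> **Algorithm 1: Projected stochastic iteration**
>
> 1. Let $\theta_1$ be the average of $m$ samples, and let $\mathcal K$ be the ball of radius $R/2$ around it.
> 2. For $i=1,\dots,n$, take a fresh sample $x_i$ and let $v_i=\mathrm{SampleDirection}(x_i,\theta_i)$. Let $\theta_{i+1}$ be the projection of $\theta_i+v_i/(\gamma(i+1))$ onto $\mathcal K$.
> 3. Return $\theta_{n+1}$.

> **Algorithm 2: SampleDirection$(x,\theta)$**
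>
> 1. Draw $z\sim\mathcal N(x,\tau^2I)$.
> 2. Draw $N$ points from $\pi_{\theta,z}$. Let $\widehat s$ be the fraction lying in $S$, and let $\widehat\Sigma$ be the empirical covariance of those lying in $S$.
> 3. Return $0$ unless $\widehat s\ge2\beta$ and $\widehat\Sigma\succeq(\beta^2\tau^2/24)I$.
> 4. Draw one more point $y\sim\pi_{\theta,z}$ and return $\mathbf 1\{y\in S\}\,\widehat\Sigma^{-1}(x-y)$.

For now, suppose that the draws from $\pi_{\theta,z}$ are exact.

**Lemma 3.4** (Drift and second moment). Let $\zeta\in(0,0.1]$, and let $N=\mathrm{poly}(m,\Gamma,1/\zeta)$ be sufficiently large. For $x\sim p^S_{\theta^*}$, the output $v$ satisfies
$$\mathbb E|v|^2\le V:=Wm/\tau^2,\qquad \mathbb E[v\cdot\Delta]\ge\gamma|\Delta|^2-R\sqrt{\zeta V}.$$

*Proof.* If $x$ were untruncated, then given $z$, the points $x$ and $y$ would be independent with laws $\pi_{\theta^*,z}$ and $\pi_{\theta,z}$. By (F4) and Lemma 3.3, we would have $\mathbb E|x-y|^2\le Cm\tau^2$. Truncation increases this by a factor of at most $1/\alpha$. The test in line 3 now gives the first bound.

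For truncated $x$, the conditional law of $x$ given $z$ is $\pi^S_{\theta^*,z}$. Let $\mathcal E$ be the event that $|\widehat s-s(z)|\le\beta$ and that, when $s(z)\ge\beta$,
$$\|\widehat\Sigma-\Sigma_z\|_{\rm op}\le\beta^2\tau^3/24.$$
The centered coordinates under $\pi_{\theta,z}$ have fourth moments at most $C\tau^4$. Chebyshev's inequality therefore gives $\Pr(\mathcal E\mid z)\ge1-\zeta$ for a polynomial $N$.

On $\mathcal E$, line 3 is passed whenever $s(z)\ge3\beta$. Passing it implies $s(z)\ge\beta$ and $\|\widehat\Sigma^{-1}\Sigma_z-I\|_{\rm op}\le\tau$. In that case, given $z$ and the $N$ auxiliary points, the mean of $v$ is $s(z)\widehat\Sigma^{-1}(c_z^*-c_z)$.

Apply Lemma 3.3 and (1) on $\mathcal E$, and Cauchy–Schwarz on its complement. This gives
$$\mathbb E[v\cdot\Delta]\ge3\beta(1-\zeta)\,\mathbb E\big[\mathbf 1\{s(z)\ge3\beta\}\,\Delta\cdot\nabla g(x)\big]-W\tau|\Delta|^2-R\sqrt{\zeta V}.\tag{2}$$

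The density of $z$ is at most $s^*(z)/\alpha$ times that of $p_{\theta^*}*\mathcal N(0,\tau^2I)$. Hence $\Pr(s^*(z)<4\beta)\le4\beta/\alpha=0.1$. Since $|s-s^*|\le\beta$, we have $s(z)\ge3\beta$ with probability at least $0.9$.

We may assume $\Delta\ne0$. Let $u=\Delta/|\Delta|$. By A3, $u^\top\nabla^2f(x-\theta^*)u\ge\lambda$ with probability at least $0.9$. When this holds, A2 shows that the integrand in (1) is at least $\lambda|\Delta|^2/2$ for $t\le\lambda/(2MR)$. Thus
$$\Delta\cdot\nabla g(x)\ge\lambda^2|\Delta|^2/(4MR).$$
The two events hold together with probability at least $0.8$, so the first term of (2) is at least $2\gamma|\Delta|^2$. Finally, choose $C_0$ so that $W\tau\le\gamma$. ∎

### 3.3 Analysis of the Algorithm

*Proof of Theorem 3.1.*

**Initialization.** A truncated sample satisfies $\mathbb E(x-\theta^*)(x-\theta^*)^\top\preceq(2/\alpha)I$. Hence $\mathbb E|\theta_1-\theta^*|^2\le4/\alpha$, and $\theta^*\in\mathcal K$ with probability at least $0.999$. Condition on such an initialization. Every iterate is then within $R$ of $\theta^*$, and projection cannot increase its distance to $\theta^*$.

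**Convergence.** Write $a_i=\mathbb E|\theta_i-\theta^*|^2$ and $b=R\sqrt{\zeta V}$. Lemma 3.4 gives
$$a_{i+1}\le\frac{i-1}{i+1}\,a_i+\frac{2b}{\gamma(i+1)}+\frac V{\gamma^2(i+1)^2}.$$
By induction, $a_i\le b/\gamma+V/(\gamma^2i)$ for $i\ge2$.

Take $n=\lceil10^3V/(\gamma^2\epsilon^2)\rceil$, and choose an inverse polynomial $\zeta$ with $b/\gamma\le10^{-3}\epsilon^2$. By Markov's inequality, the final error exceeds $\epsilon$ with probability at most $0.002$.

**Running time.** The potential of $\pi_{\theta,z}$ has Hessian between $\tau^{-2}I$ and $2\tau^{-2}I$. Its minimizer is within $\tau^2|\nabla f(z-\theta)|$ of $z$. Since $\mathbb E_p\nabla f=0$, we have $|\nabla f(w)|\le L(|w|+\sqrt{2m})$. These distances are therefore polynomially bounded throughout the run, except with probability $0.001$.

Gradient descent followed by Metropolis-adjusted Langevin [8] then gives any prescribed inverse polynomial total variation error in a fixed polynomial number of steps. Choose the errors of all $n(N+1)$ draws to sum to $0.001$, and couple with the exact algorithm. The total failure probability is below 1%. ∎

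## 4 Learning an Unknown Shape

**Problem Setup.** Now $p\in\mathcal P_\sigma$ is unknown and $p(S)\ge\alpha$. We have only samples from $p^S$ and the membership oracle.

**Theorem 4.1.** There is an estimator that uses at most
$$\exp\Big(\big(\sigma^{-1}\log\tfrac{m}{\alpha\epsilon}\big)^C\Big)$$
samples and membership queries, and returns $q\in\mathcal P_\sigma$ with $d_{\rm TV}(p,q)\le\epsilon$ with probability at least 99%. For fixed $\alpha,\epsilon,\sigma$, it uses $m^{O(\log^4m)}$ samples and queries.

### 4.1 Extrapolation from a Set of Non-Trivial Mass

For $a,\epsilon\in(0,1/2]$ and a sufficiently large constant $C$, put
$$\delta(a,\epsilon)=\exp\Big(-C\sigma^{-2}\log^3\frac2{a\epsilon}\Big).$$

**Theorem 4.2** (Dimension-free extrapolation). Let $p,q\in\mathcal P_\sigma$ and $\kappa>0$. Suppose that $p(A),q(A)\ge a$ and that $|\log(\kappa q/p)|\le\delta(a,\epsilon)$ on $A$. Then $d_{\rm TV}(p,q)\le\epsilon$.

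The proof is in Appendix A.3.

### 4.2 A Small Cover

The next two lemmas are proved in Appendix C. The norms $\|\cdot\|_r$ are taken in $L^r(p)$, and linear maps act on vector-valued functions coordinatewise.

**Lemma 4.3** (Few functionals control a smooth function). Let $p\in\mathcal P_\sigma$ and $\eta,\omega\in(0,1/2)$. There is a linear map $\Lambda:L^2(p)\to\mathbb R^N$ of norm at most 2, with $N\le m^{C\eta^{-2}\log^2(m/\omega)}$, such that
$$\|g\|_2\le|\Lambda g|+\eta\|\nabla g\|_2+\omega(\|g\|_4+\|\nabla g\|_4)$$
for every smooth vector-valued $g$ for which these norms are finite.

**Lemma 4.4** (Cover). Let $\xi\in(0,1/4]$ and $k=\lceil C(\log m+\sigma^{-2}\log^3(1/\xi))\rceil$. The members of $\mathcal P_\sigma$ whose means lie in a given ball of radius $r$ have a total variation $\xi$-cover $\mathcal Q\subset\mathcal P_\sigma$ with
$$\log\#\mathcal Q\le(1+r)\,m^{C\sigma^{-2}k^4}.$$

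### 4.3 Selection with Few Queries

Querying the oracle separately for each candidate would be too expensive. We first find one distribution from which all the queries can be drawn.

*Proof of Theorem 4.1.* Put $\delta=\delta(\alpha/8,\epsilon)$, $\omega=\delta/200$ and $\xi=\alpha^2\omega/3$. With probability at least $0.999$, the first sample is within $r=\sqrt{2000m/\alpha}$ of the mean of $p$. Take the corresponding cover $\mathcal Q$ from Lemma 4.4.

Let $\mathcal U$ consist of the functions $u=q/b$, where $q\in\mathcal Q$ and $b\in[\alpha,2]$ is a multiple of $\xi$. Some $u^*=q^*/b^*$ satisfies
$$d_{\rm TV}(p,q^*)\le\xi,\qquad\int\Big|u^*-\frac p{p(S)}\Big|\le\omega.\tag{3}$$

Consider the sets $\{u>u'\}$ and $\{q>4q'/\alpha\}$, their complements, and all pairwise intersections of these. With $C\omega^{-2}\log\#\mathcal U$ further samples, the empirical measure $\widehat P$ is within $\omega$ of $p^S$ on all of them, with probability at least $0.999$.

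**Choosing the queries.** Choose $q_0\in\mathcal Q$ such that $q_0(E)\ge\alpha(\widehat P(E)-2\omega)$ for all these sets $E$. Such a choice exists because $q^*$ qualifies. For $u=q/b$, let $G_u=\{q\le4q_0/\alpha\}$.

Draw $C\alpha^{-4}\omega^{-2}\log\#\mathcal U$ points from $q_0$ and query each one. We have $u/q_0\le4/\alpha^2$ on $G_u$. By Hoeffding's inequality, importance sampling then estimates all the integrals
$$\int_{E\cap G_u\cap S}u,\qquad E=\{u>u'\}\ \text{ or }\ E=\{u\le u'\},\qquad u,u'\in\mathcal U,$$
to within $\omega$, with probability at least $0.999$.

**Choosing the output.** Accept $u=q/b$ if $\widehat P(G_u)\ge1/2$ and each of its estimates is within $3\omega$ of $\widehat P(E\cap G_u)$. Output $q$ for any accepted $u$.

The candidate $u^*$ is accepted. Indeed, $q_0(G_{u^*}^c)\le\alpha/4$, so $\widehat P(G_{u^*}^c)\le1/4+2\omega$. The other conditions follow from (3).

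Now let $u=q/b$ be accepted. Its two tests with $u'=u^*$ give $\int_{G_u\cap S}|u-u^*|\le12\omega$. Hence $\int_{G_u\cap S}|u-p^S|\le13\omega$. By Markov's inequality, the set
$$A=\{y\in G_u\cap S:\ |u(y)/p^S(y)-1|\le\delta/2\}$$
has $p^S(A)\ge1/2-\omega-26\omega/\delta\ge1/4$. Thus $p(A),q(A)\ge\alpha/8$. Theorem 4.2, with $\kappa=p(S)/b$, gives $d_{\rm TV}(p,q)\le\epsilon$.

Finally, $\log(1/\xi)\le C\sigma^{-2}\log^3(2/(\alpha\epsilon))$. Substituting this in Lemma 4.4 gives both stated bounds. ∎

Truncation itself rules out a fully polynomial bound, as we show in Appendix D.

**Proposition 4.5.** Let $\sigma=1$, $\alpha\le1/4$ and $\epsilon\le c$. Any estimator with the accuracy guarantee of Theorem 4.1 needs at least $(1/\alpha)^{c\log(1/\epsilon)}$ samples, even when $S$ is a known slab.

## 5 Discussion

For noisy log-concave data, extrapolation from an arbitrary survival set needs no parametric model, and estimating a location efficiently needs no convex likelihood. We have not obtained an efficient implementation of Theorem 4.1, whose estimator searches a cover, and we have not optimized its exponents. It also remains open whether the mean alone can be recovered from $\mathrm{poly}(m)$ samples when the shape is unknown and $\alpha,\epsilon,\sigma$ are fixed.

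## A Proofs Regarding Extrapolation

Let $p=e^{-f}\in\mathcal P_\sigma$, and write $\mathbb E_y$ for expectation over $X$ given $Y=y$. This conditional law is $\sigma^{-2}$-strongly log-concave on its affine hull. For a unit vector $v$,
$$p(y+tv)=p(y)\,e^{-t^2/2\sigma^2}\,\mathbb E_ye^{tv\cdot(X-y)/\sigma^2}.\tag{4}$$
The right side is entire in $t$. For real $t$ and $s$, it satisfies
$$|p(y+(t+is)v)|\le e^{s^2/2\sigma^2}p(y+tv).\tag{5}$$

### A.1 Proof of Lemma 2.1

By (4), $\nabla^2f=\sigma^{-2}I-\sigma^{-4}\mathrm{Cov}_y(X)$. Together with convexity of $f$, this proves the Hessian bounds and the case $j=1$.

For $j\ge2$ we use the standard Poincaré estimate for Appell polynomials. Let $\psi(w)=\log\mathbb E_ye^{w\cdot X}$ and $A_j(x)=\nabla_w^je^{w\cdot x-\psi(w)}|_{w=0}$. Then $A_0=1$ and $\mathbb E_yA_j=0$ for $j\ge1$. For a symmetric tensor $T$ with slices $T_i$,
$$\partial_i\langle T,A_j\rangle=j\langle T_i,A_{j-1}\rangle.$$
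Induction using (F4) gives $\mathbb E_y\langle T,A_j\rangle^2\le(j!\,\sigma^j|T|)^2$.

Since $\partial_u\nabla^j\psi(0)=\mathrm{Cov}_y(u\cdot X,A_j)$, this tensor has norm at most $j!\,\sigma^{j+1}$. By (4), it equals $-\sigma^{2j+2}\partial_u\nabla^jf(y)$. ∎

### A.2 Reduction to a Segment

**Lemma A.1** (Short segments). Suppose that $p(A)\ge a$ and $p(B)\ge b$, where $a,b\in(0,1/2]$. Put $\ell=\log(2/(ab))$. There is a segment $J$ meeting $B$, of length $0<h\le C\ell$, such that $|A\cap J|\ge(ca/\ell)h$.

*Proof.* Shrink $A$ so that $p(A)=a$, and apply (F2). By (F1), the set $U=\{|u-\mathbb Eu|>C\ell\}$ has mass at most $ab/8$. Averaging over the intervals gives one with
$$p_I(B)-(4/a)\,p_I(U)\ge b/2.$$
For this interval, $p_I(U)\le a/4$ and $p_I(B\setminus U)\ge b/2$.

Let $s$ be the standard deviation of $p_I$ and let $t=1+\log(4/(ab))$. Take $J$ to be the part of $I\setminus U$ within $ts$ of the mean of $p_I$. It is a segment of length at most $\min(2C\ell,2ts)$. By (F5), $p_I(B\cap J)>0$ and $p_I(A\cap J)\ge a/2$. The density bound in (F5) then gives $|A\cap J|\ge as/2$. ∎

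**Lemma A.2** (Interpolation). Let $J\subset\mathbb R$ be an interval of length $h$, let $E\subset J$ satisfy $|E|\ge\rho h>0$, and let $K\ge1$. Let $F$ be entire and real on $\mathbb R$. Suppose that $|F|\le e^K$ within complex distance $3h$ of $J$, and that $|F|\le(\rho/17)^{5K}$ on $E$. Then $|F|<e^{-K}$ on $J$.

*Proof.* Let $D=\lceil3K\rceil\le4K$ and $d=\rho h/(3D)$. A maximal $d$-separated subset of $E$ has at least $D+1$ points, since $2dD<|E|$. Interpolate $F$ at $D+1$ of them.

On $J$, the absolute values of the Lagrange basis polynomials sum to at most
$$\sum_{i=0}^D\frac{(h/d)^D}{i!\,(D-i)!}\le(17/\rho)^D.$$
The interpolant is therefore at most $17^{-K}$ in absolute value. By Cauchy's estimate for $F^{(D+1)}$, the remainder is at most $e^K3^{-D-1}$. Each bound is at most $e^{-2K}$. ∎

### A.3 Proof of Theorem 4.2

Exchanging $p$ and $q$ if necessary, assume $\kappa\le1$. Let $g=\log(\kappa q/p)$ and $B=\{e^g<1-\epsilon/2\}$. Since $q\ge(1-\epsilon/2)p$ outside $B$, it suffices to prove $p(B)<\epsilon/2$.

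Suppose not, and take $J,h,\ell$ from Lemma A.1 with $b=\epsilon/2$. Put $\rho=ca/\ell$ and $\delta=\delta(a,\epsilon)$. Parameterize $J$ as $y+tv$, with $y\in A\cap J$ and $|v|=1$.

Two points of $A\cap J$ are at least $\rho h/2$ apart, so $|g'|\le4\delta/(\rho h)\le1/h$ somewhere on $J$. Lemma 2.1 gives $|g''|\le\sigma^{-2}$. Hence $|g'(0)|\le1/h+h/\sigma^2$.

Put $w=\partial_v\log p(y)$ and
$$P(t)=\frac{p(y+tv)}{p(y)e^{tw}},\qquad Q(t)=\frac{\kappa q(y+tv)}{p(y)e^{tw}}.$$
For real $t$, log-concavity and Lemma 2.1 give
$$e^{-t^2/2\sigma^2}\le P(t)\le1,\qquad Q(t)\le e^{\delta+tg'(0)}.\tag{6}$$

By (5), the entire function $F=Q-P$ is bounded by $e^K$ on the complex disk $|t|\le4h$, where $K=C\ell^2/\sigma^2$. On $A\cap J$ we have $|F|\le2\delta\le(\rho/17)^{5K}$, because $\log(17/\rho)\le C\ell$. Lemma A.2 and (6) now give
$$|e^g-1|\le e^{h^2/2\sigma^2-K}<\epsilon/2\quad\text{on }J,$$
provided that the constant in $K$ is large. This contradicts $J\cap B\ne\emptyset$. ∎

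### A.4 Proof of Lemma 2.2

Let $H=u^\top\nabla^2f\,u\in[0,\sigma^{-2}]$. Integration by parts and Cauchy–Schwarz give
$$\mathbb EH=\mathbb E(\partial_uf)^2\ge1/\mathrm{Var}(u\cdot Y)\ge1/2.$$
Thus $B=\{H\ge1/4\}$ has mass at least $\sigma^2/4$.

Suppose that $A=\{H<\lambda\}$ has mass at least $a$. Take $J,h,\ell$ from Lemma A.1, and define $y,v,\rho,P$ as in A.3. Let $X,X'$ be independent copies of $X$ given $Y=y$, and put $T=v\cdot(X+X'-2\mathbb E_yX)/\sigma^2$. The formula for $\nabla^2f$ gives
$$F(t):=H(y+tv)P(t)^2=\sigma^{-4}e^{-t^2/\sigma^2}\,\mathbb E_y\Big[\big(\sigma^2-\tfrac12(u\cdot(X-X'))^2\big)e^{tT}\Big].$$

This function is entire. Since every conditional variance of $u\cdot X$ is at most $\sigma^2$,
$$|F(t+is)|\le2\sigma^{-2}e^{s^2/\sigma^2}P(t)^2\le2\sigma^{-2}e^{s^2/\sigma^2}.$$
Take $K=C\ell^2/\sigma^2$. On $A\cap J$ we have $|F|\le\lambda\le(\rho/17)^{5K}$. Lemma A.2 gives $H\le e^{h^2/\sigma^2-K}<1/4$ on $J$, a contradiction. ∎

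## B Proof of Lemma 3.3

Write $\pi=\pi_{\theta,z}$. Let $\bar y$ be its mean, $G=g-\mathbb E_\pi g$ and $b=\mathbb E_\pi\nabla g$. Assumption A2 gives $|\nabla g|\le L|\Delta|$ and $|\nabla^2g|\le M|\Delta|$. Two applications of the Poincaré inequality in (F4) give
$$\|\nabla g-b\|_{L^2(\pi)}\le\tau M|\Delta|,\qquad\|G-b\cdot(y-\bar y)\|_{L^2(\pi)}\le\tau^2M|\Delta|.\tag{7}$$
Also, $G$ is subgaussian with parameter $\tau L|\Delta|\le1$. Hence
$$\|e^G-1\|_{L^2(\pi)}\le C\tau L|\Delta|,\qquad\|e^G-1-G\|_{L^2(\pi)}\le C(\tau L|\Delta|)^2.\tag{8}$$
We have $\pi_{\theta^*,z}=e^G\pi/\mathbb E_\pi e^G$ and $\mathbb E_\pi e^G\ge1$. The first two assertions of the lemma follow from (8) and $\mathrm{Cov}(\pi)\preceq\tau^2I$.

Now suppose $s(z)\ge\beta$, and put $\nu=\pi^S\le\pi/\beta$. The potential of $\pi$ has Hessian at most $2\tau^{-2}I$. Its conditional density on any line is therefore at most $1/\tau$, and so is each one-dimensional marginal density. Marginals of $\nu$ have density at most $1/(\beta\tau)$, and hence variance at least $\beta^2\tau^2/12$.

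By (7) and (8), we may write $e^G=1+b\cdot(y-\bar y)+r$ with $\|r\|_{L^2(\nu)}\le W\tau^2|\Delta|$. The normalizer $\mathcal Z=\mathbb E_\nu e^G$ satisfies $|\mathcal Z-1|\le W\tau\le1/2$. Moreover,
$$c_z^*-c_z=\frac{\mathrm{Cov}_\nu(y,e^G)}{\mathcal Z}=\frac{\Sigma_zb+\mathrm{Cov}_\nu(y,r)}{\mathcal Z}.$$

Bessel's inequality gives $|\Sigma_z^{-1/2}\mathrm{Cov}_\nu(y,r)|\le\|r\|_{L^2(\nu)}$. It follows that $\Sigma_z^{-1}(c_z^*-c_z)$ is within $W\tau|\Delta|$ of $b$. Finally,
$$\mathbb E_{\pi^S_{\theta^*,z}}\nabla g-b=\mathbb E_\nu[e^G(\nabla g-b)]/\mathcal Z$$
has norm at most $W\tau|\Delta|$, by Cauchy–Schwarz, (7) and (8). ∎

## C Proofs Regarding the Cover

### C.1 Proof of Lemma 4.3

Make $p$ isotropic by an affine change of variables. This multiplies gradients by at most $\sqrt2$, which affects only the constants. Let $Y\sim p$, $p_s=p*\mathcal N(0,sI)$ and $H_s=-\nabla^2\log p_s$. Then $0\preceq H_s\preceq2\sigma^{-2}I$, and for $s>0$,
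$$H_s(z)=I/s-\mathrm{Cov}(Y\mid Y+\sqrt sZ=z)/s^2.$$

The equation $\partial_sF_s=-\frac12\nabla\log p_s(F_s)$, with $F_0=\mathrm{id}$, defines diffeomorphisms. By the continuity equation, $F_s$ pushes $p$ to $p_s$. Since $\partial_sDF_s=\frac12H_s(F_s)DF_s$,
$$\|(DF_T)^{-1}\|^2_{\rm op}\le\exp\Big(-\int_0^T\lambda_{\min}(H_s(F_s))\,ds\Big)\le1.$$

Take $K=C\log^2(m/\omega)$ and $T=Km/\omega^4$. Call $s\in[K,T]$ *bad* for $y$ if the conditional covariance at $F_s(y)$ has operator norm above 2. By (F3) and Markov's inequality, the bad times have total length at most 1, except for $y$ in a set $U$ with $p(U)\le Ce^{-cK}$. At the other times, $\lambda_{\min}\ge1/s-2/s^2$. Outside $U$, the integral above is thus at least $\log(T/K)-2$.

Let $w$ be the density of $Z+Y/\sqrt T$. The map $\Phi(x)=F_T^{-1}(\sqrt Tx)$ pushes $w$ to $p$. It satisfies $\|D\Phi\|_{\rm op}^2\le T$ everywhere, and $\|D\Phi\|_{\rm op}^2\le e^2K$ when $\Phi\notin U$.

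If $\varphi$ is the standard Gaussian density, Jensen's inequality gives
$$w(x)/\varphi(x)=\mathbb E\exp\big(x\cdot Y/\sqrt T-|Y|^2/2T\big)\ge e^{-m/2T}.$$
So $\varphi\le2w$, and $w-e^{-m/2T}\varphi$ is a nonnegative part of $w$ with mass at most $\omega^4$.

Let $\Lambda g$ list the orthonormal Hermite coefficients of $g\circ\Phi$ of degree less than $d=\lceil2e^2K/\eta^2\rceil$. There are at most $(m+1)^d$ of them, and $\|\Lambda\|\le\sqrt2$. Cauchy–Schwarz and the Hermite expansion give
$$\begin{aligned}\|g\|_2^2&\le\mathbb E_\varphi|g\circ\Phi|^2+\omega^2\|g\|_4^2\\&\le|\Lambda g|^2+d^{-1}\mathbb E_\varphi|\nabla(g\circ\Phi)|^2+\omega^2\|g\|_4^2\\&\le|\Lambda g|^2+\eta^2\|\nabla g\|_2^2+2T\sqrt{p(U)}\,\|\nabla g\|_4^2+\omega^2\|g\|_4^2.\end{aligned}$$
If the constant in $K$ is large, then $2T\sqrt{p(U)}\le\omega^2$. Taking square roots finishes the proof. ∎

### C.2 Proof of Lemma 4.4

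**Covering one ball.** Fix $p\in\mathcal P_\sigma$, and let $\mathcal B=\{q\in\mathcal P_\sigma:d_{\rm TV}(p,q)\le1/2\}$. For $q\in\mathcal B$, put $g_q=\log(q/p)$. We claim that, with $B=Cm/\sigma^2$,
$$\|\nabla^jg_q\|_4\le B\,j!\,\sigma^{-j}\qquad(j\ge0).\tag{9}$$

For $j\ge2$, this follows from Lemma 2.1. For $j\le1$, note that $\min(p,q)$ has mass at least $1/2$. It gives mass at most $1/8$ to $\{|g_q|>\log16\}$. It gives mass at most $1/4$ to the points farther than $4\sqrt m$ from at least one of the two means. Pick $y_0$ outside both sets.

Each score has mean zero under its own law and is $\sigma^{-2}$-Lipschitz. Hence $|\nabla g_q(y_0)|\le12\sqrt m/\sigma^2$. Taylor's formula and $\big\||Y-y_0|\big\|_8\le C\sqrt m$ now prove (9).

Apply Lemma 4.3 with $\eta=\sigma/(2k)$ and $\omega=\eta2^{-k}$. For $g=g_q-g_{q'}$, (9) gives $\eta^j\|\nabla^jg\|_4\le2B2^{-j}$ when $j\le k$. Applying the lemma successively to $g,\nabla g,\dots,\nabla^{k-1}g$ yields
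$$\|g\|_2\le\sum_{j<k}\eta^j|\Lambda\nabla^jg|+6B2^{-k}.$$

The vectors $(\eta^j\Lambda\nabla^jg_q)_{j<k}$ lie in a space of dimension at most $kNm^k$. Give this space the sum of the Euclidean norms of its $k$ blocks. The vectors then lie in a ball of radius $4B$, which can be split into at most $(C2^k)^{kNm^k}$ cells of diameter $B2^{-k}$.

If $q$ and $q'$ belong to the same cell, our choice of $k$ gives
$$\|\log(q/q')\|_2\le7B2^{-k}\le\delta(1/4,\xi)/2.$$
The set $\{|\log(q/q')|\le\delta(1/4,\xi)\}$ then has $p$-mass at least $3/4$. Its mass under each of $q$ and $q'$ is therefore at least $1/4$. By Theorem 4.2, $d_{\rm TV}(q,q')\le\xi$.

Choosing one density from each occupied cell gives a $\xi$-cover of $\mathcal B$. The logarithm of its size is at most $H=m^{C\sigma^{-2}k^4}$.

**Joining the balls.** Let $x_0$ be the center of the given ball of means, and let $q$ be the law of $X+\sigma Z$. For $t\in[0,1]$, the law $q_t$ of $x_0+t(X-x_0)+\sigma Z$ belongs to $\mathcal P_\sigma$. Comparing Gaussians conditionally on $X$ gives
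$$d_{\rm TV}(q_t,q_{t'})\le|t-t'|(r+\sqrt m)/(2\sigma).$$
Thus $q$ is reached from $\mathcal N(x_0,\sigma^2I)$ in $n_0=\lceil2(r+\sqrt m)/\sigma\rceil$ steps, each of length at most $1/4$.

Start with the set containing only this Gaussian. At each step, replace every member by a $\xi$-cover of the radius-$1/2$ ball around it. Since $\xi\le1/4$, induction shows that the set at step $i$ comes within $\xi$ of $q_{i/n_0}$. The final set does not depend on $q$, and the logarithm of its size is at most $n_0H$. This implies the stated bound. ∎

## D Proof of Proposition 4.5

We give a construction on the line. Adding independent standard Gaussian coordinates extends it to $\mathbb R^m$.

For odd $D$, write
$$h(y)=\sin^D(y/\sqrt D)=\sum_{|j|\le D}c_je^{ijy/\sqrt D},\qquad\sum_j|c_j|=1.$$
Put $w_j=3j/\sqrt D$ and $g(x)=e^{-5D}\sum_jc_je^{w_j^2/6}e^{iw_jx}$. This function is real and odd, and
$$|g|,\ |g''|\le9De^{-3.5D}<0.3.$$
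The densities $(1\pm g)\,\mathcal N(0,1/2)$ are therefore log-concave with variance below 1.

Under the prior $\mathcal N(0,1/2)$, the posterior given $X+Z=y$ is $\mathcal N(y/3,1/3)$. The two noisy densities are consequently
$$p_\pm=(1\pm e^{-5D}h)\,\mathcal N(0,3/2)\in\mathcal P_1.$$
Integrating over $[\sqrt D,2\sqrt D]$ gives $d_{\rm TV}(p_+,p_-)\ge e^{-CD}$. Choose the largest odd $D$ with $e^{-CD}>2\epsilon$. Then $D\ge c\log(1/\epsilon)$.

Take $S=[-2\alpha,2\alpha]$. Since $h$ is odd, both densities give $S$ its $\mathcal N(0,3/2)$-mass, which is at least $\alpha$. On $S$ we have $|h|\le(2\alpha)^D$, so
$$d_{\rm TV}(p_+^S,p_-^S)\le e^{-5D}(2\alpha)^D\le\alpha^D/2.$$
An $\epsilon$-accurate estimator distinguishes these two truncated laws with probability 99%. It therefore needs at least $\alpha^{-D}$ samples. ∎
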